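\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newtheorem{rmk}{Remark}

\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\s{op}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
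\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}
\title{Universal Testing of Dependency\\ Between Unlabeled Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two databases describe $n$ users by $d$ features each, and the correspondence between their rows is hidden. We study how to test whether they are dependent when neither the joint law of matched entries nor its marginals are known. For an alphabet of size $k$ and dependency at least $\eps$ in total variation, we prove that the minimax number of features is
\[
\Theta\Big(\eps^{-2}\big(k\sqrt{\log(en)/n}+\log k\big)\Big),
\]
and we also determine how it scales with the error probability. Additional users do not improve the worst-case rate for a known law, but here they reduce the cost of the alphabet from $k$ to $\log k$. For fixed $\eps$ and a large enough polynomial number of users, we find a sharp phase transition at $d=2\log k/\log(1+4\eps^2)+O(1)$. The gain appears to be out of reach of efficient tests. A polynomial-time test succeeds with $O(k/\eps^2)$ features, and under the partite hypergraph planted clique conjecture this cannot be improved to $k^{1-\gamma}/\eps^2$ for any $\gamma>0$. We also obtain the minimax rates for smooth densities. These results answer a question of Paslev and Huleihel.
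\end{abstract}

\section{Introduction}

Record linkage and de-anonymization start from two collections of records whose identifiers have been removed. A familiar example is the linkage of anonymized movie ratings to public profiles \cite{NS08}. Before trying to match the records, one would like to know whether the collections are related at all. Under the null hypothesis, two arrays $\s{X}$ and $\s{Y}$, each with $n$ rows and $d$ columns, are independent. Under the alternative, there is a hidden permutation of the rows after which corresponding entries follow a joint law $P_{XY}$.

This model goes back to the broken sample problem \cite{DFG71,BH05}, and was reintroduced as database alignment in \cite{CMK18,DCK19}. Detection in the Gaussian case was studied in \cite{KN22,EH23}. Paslev and Huleihel \cite{PH23} treated general laws, with lower bounds in terms of the spectrum of the likelihood kernel. Jiao, Wu and Xu \cite{JWX25} then found the strong detection criterion for every fixed law, and the thresholds for the Gaussian and Bernoulli models. A recurring conclusion is that the number of users plays no role in these thresholds. For example, Gaussian databases with small correlation $\rho$ can be strongly detected exactly when $d\rho^2\to\infty$.

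These detection results assume that $P_{XY}$ is known. This is a strong assumption, because the usual way to learn $P_{XY}$ is from matched pairs, and matched pairs are what the learner lacks. The first open problem in \cite{PH23} asks for \emph{universal} tests, which know neither the joint law nor the marginals, and whether they can compete with tests that know both. The difficulty of the unknown-law problem is also pointed out in \cite{JWX25}. The closest results concern parametric models of shuffled linear regression \cite{GWX26,Li25}.

In this paper we solve the universal problem, up to constant factors, for finite alphabets and for smooth densities. Suppose that the alphabet has size $k$, and that $P_{XY}$ is at total variation distance at least $\eps$ from the product of its marginals. The table shows the order of $d\eps^2$ needed for a small constant risk, in the worst case over laws and ignoring the rounding of $d$.
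\begin{center}
\begin{tabular}{l|cc}
 & matching known & matching hidden\\ \hline
law known & $1/n$ & $1$\\
law unknown & $k/n$ & $k\sqrt{\log(en)/n}+\log k$
\end{tabular}
\end{center}
The bottom right entry is our main result. For bounded $k$, universality costs only a constant factor. For large $k$, its cost falls from $k$ to $\log k$ as the number of users grows to $k^2/\log k$, and no further increase in $n$ improves its order. With many users we locate the threshold up to an additive constant.

Universality also changes the computational picture. The other three entries of the table are attained in polynomial time. For the fourth, we give an efficient test that succeeds when $d\eps^2\gtrsim k$, and a reduction from hypergraph planted clique showing that the exponent of $k$ is optimal. The reduction applies at values of $n$ for which $d\eps^2\asymp\log k$ is enough statistically, so the gap is exponential. It uses polynomially small $\eps$. We complement it with an unconditional bound for low-degree statistics, valid for all $n$ and $\eps\leq1/4$.

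We briefly review other related work. For $n=1$ our problem is independence testing from $d$ samples \cite{BFF01,ADK15,DK16}. Its high-confidence version was solved in \cite{DGKPP21}, and we use that result as a subroutine when $n$ is small. Nonparametric independence testing with labels is studied in \cite{BKS21}. Dependency testing for unlabeled graphs, again with a known law, is the subject of \cite{WXY23,OPH24}.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\Sn$ for the permutations of $[n]$, and $N_j(\pi)$ for the number of $j$-cycles of $\pi$. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. These, and the constants in $\lesssim$ and $\asymp$, are absolute unless stated otherwise. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_\op$ are the Frobenius and operator norms. For a kernel $A$ on a product of probability spaces, $\|A\|_2$ is its $L^2$ norm under the product measure, and $\|A\|_\op$ is the norm of its integral operator between the two $L^2$ spaces. We set $\sign(0)=1$.

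\section{Setup and Learning Problem}

\paragraph{Setup.} For a law $P=P_{XY}$ on $\calX\times\calY$, let $Q=P_X\times P_Y$ and $\Delta(P)=d_{\s{TV}}(P,Q)$. For $\sigma\in\Sn$, let $\pr_{P,\sigma}$ be the law of databases $\s{X}\in\calX^{n\times d}$ and $\s{Y}\in\calY^{n\times d}$ in which the pairs $(X_{i\ell},Y_{\sigma_i\ell})$, for $i\in[n]$ and $\ell\in[d]$, are i.i.d.\ with law $P$. The rows are denoted by $X_i$ and $Y_i$. The learner knows only that $P$ belongs to a class $\calP$, and must decide between
\[
\calH_0:\ \Delta(P)=0,\qquad\qquad \calH_1:\ \Delta(P)\geq\eps,\quad \sigma\in\Sn\text{ arbitrary}.
\]
Our main class is $\calP_k$, the set of all laws on $[k]\times[k]$. The two marginals may differ, and the likelihood ratio need not be symmetric or bounded.

\paragraph{Learning problem.} A test $\phi$ is a possibly randomized map from $(\s{X},\s{Y})$ to $\{0,1\}$. Its risk is
\[
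\s{R}(\phi)=\sup_{P\in\calP:\,\Delta(P)=0}\pr_{P,\s{Id}}[\phi=1]+\sup_{P\in\calP:\,\Delta(P)\geq\eps}\ \max_{\sigma\in\Sn}\pr_{P,\sigma}[\phi=0],
\]
and $\s{R}^\star=\inf_\phi\s{R}(\phi)$. Columns can be discarded, so $\s{R}^\star$ is nonincreasing in $d$. The same argument does not apply to $n$, since the learner cannot discard a row together with its partner.

\begin{definition}
The minimax number of features $d^\star(\calP)=d^\star(\calP;n,\eps,\delta)$ is the least $d$ for which $\s{R}^\star\leq\delta$. Along a sequence of parameters, strong detection is possible if $\s{R}^\star\to0$, and weak detection is impossible if $\s{R}^\star\to1$.
\end{definition}

Throughout, $\eps\in(0,1/4]$, $\delta\in(0,1/10]$, and $u=\log(1/\delta)$.

\section{Main Results}

We begin with the statistical limits. Define
\[
\Psi(n,k,u)=\frac{k\sqrt{n\log(en)+u}}{n}+\frac{u}{n}+\log(ku).
\]

\begin{theorem}[Minimax number of features]\label{th:main}
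For all $n\geq1$, $k\geq2$, $\eps\in(0,1/4]$ and $\delta\in(0,1/10]$,
\[
d^\star(\calP_k)\asymp\eps^{-2}\,\Psi(n,k,u).
\]
\end{theorem}

\begin{theorem}[Sharp threshold]\label{th:sharp}
Fix $\eps\in(0,1/4]$, consider the class $\calP_k$ with $k\to\infty$, and let
\[
d_0=\frac{2\log k}{\log(1+4\eps^2)}.
\]
\begin{enumerate}
\item If $d_0-d\to\infty$, then $\s{R}^\star\to1$ for every sequence of values of $n$.
\item There is a constant $C_\eps$ such that $\s{R}^\star\to0$ whenever $d\geq d_0+C_\eps$ and $n\geq k^{C_\eps}$.
\end{enumerate}
\end{theorem}

The lower bounds come from the following family, a bivariate version of the perturbations of Ingster and Paninski \cite{IS03,Pan08}. Its marginals are uniform, so the bounds remain valid if the marginals are known and equal.

\begin{example}[Sign perturbations]\label{ex:sign}
Let $r=\lfloor k/2\rfloor$, and identify $2r$ of the symbols with $[r]\times\{\pm1\}$. For $\xi\in\{\pm1\}^{r\times r}$ and $\eta\in(0,1/2]$, let
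\[
P_\xi\big((a,\omega),(b,\omega')\big)=\frac{1+\eta\,\omega\omega'\xi_{ab}}{4r^2}.
\]
Then $\Delta(P_\xi)=\eta/2$, and the singular values of the likelihood kernel satisfy $\sum_{i\geq0}\lambda_i^2=1+\eta^2$. In the spectral language of \cite{PH23}, the threshold in Theorem~\ref{th:sharp} reads $(\sum_i\lambda_i^2)^d\asymp k^2$. If $\xi$ were known, it would suffice that this quantity diverge.
\end{example}

For continuous data, fix $p\in\mathbb{N}$, $\beta>0$ and $L>1$. Let $\calP_{p,\beta,L}$ be the class of laws on $[0,1]^p\times[0,1]^p$ whose density has H\"older norm $\|f\|_{C^\beta}\leq L$.

\begin{theorem}[Smooth densities]\label{th:smooth}
There is $\eps_0>0$ such that, for all $n\geq1$, $\eps\leq\eps_0$ and $\delta\leq1/10$,
\[
d^\star(\calP_{p,\beta,L})\asymp\eps^{-2}\,\Psi(n,\eps^{-p/\beta},u).
\]
Here $\eps_0$ and the implied constants depend only on $(p,\beta,L)$.
\end{theorem}

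For constant $\delta$ and large $d$, the smallest detectable $\eps$ therefore has order
\[
\Big(d\sqrt{n/\log(en)}\Big)^{-\beta/(2\beta+p)}+\sqrt{(\log d)/d}.
\]
Once $n$ exceeds a suitable power of $d$, the dimension and the smoothness affect only the constant.

We turn to lower bounds for efficient tests. Take $m$ disjoint parts with $N$ vertices each. In the \emph{partite $q$-uniform planted clique} problem, under the null each set of $q$ vertices is an edge independently with probability $1/2$. Under the alternative, one vertex is chosen uniformly from each part, and all $q$-sets of chosen vertices are added as edges. We use the following assumption of Brennan and Bresler \cite{BB20}.

\begin{conjecture}\label{conj}
Fix $q\geq3$ and $\zeta>0$. Along any sequence with $m\to\infty$ and $m^{1+\zeta}\leq N\leq m^{O(1)}$, the two error probabilities of every randomized polynomial-time test for this problem sum to at least $1-o(1)$.
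\end{conjecture}

\begin{theorem}[Computational lower bound]\label{th:hard}
Fix $q\geq3$ and $\gamma>0$, and assume Conjecture~\ref{conj} for this $q$. Let $k\to\infty$ along powers of two, and let $n=(k/2)^{q-1}$ and $nk^3\leq d\leq k^{O(1)}$. If $d\eps^2\leq k^{1-\gamma}$, then every polynomial-time test for $\calP_k$ has risk at least $1-o(1)$.
\end{theorem}

Here $n\geq k^2/4$, so by Theorem~\ref{th:main} an unrestricted test needs only $d\eps^2\gtrsim\log k$. The next result follows the low-degree framework \cite{KWB22}. A statistic has \emph{degree at most $D$} if it is a sum of functions that each depend on at most $D$ entries of $(\s{X},\s{Y})$.

\begin{theorem}[Low-degree lower bound]\label{th:ld}
Let $k\to\infty$, $D\geq1$ and $d\eps^2\sqrt D=o(k)$, with $n$ arbitrary. There are a null distribution $\pr_0$ and a mixture $\pr_1$ of alternatives for $\calP_k$ such that, uniformly over statistics $f$ of degree at most $D$,
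\[
|\E_1f-\E_0f|\leq o(1)\sqrt{\s{Var}_0(f)}.
\]
\end{theorem}

We now describe our tests. For small $n$, we run a high-confidence independence test on every possible matching. For large $n$ this is wasteful, and we search instead over functions that witness the dependency. For a kernel $A$ on pairs of rows, let
\[
T_A=\frac1n\sum_{i,j=1}^nA(X_i,Y_j).
\]
This statistic does not depend on the order of the rows. Let $m=\lfloor d/2\rfloor$. Given $\xi:\calX\times\calY\to[-1,1]$, define
\begin{align*}
S_\xi(x,y)&=\frac1{4m}\sum_{\ell=1}^m\big[\xi(x_{2\ell-1},y_{2\ell-1})+\xi(x_{2\ell},y_{2\ell})-\xi(x_{2\ell-1},y_{2\ell})-\xi(x_{2\ell},y_{2\ell-1})\big],\\
A_\xi(x,y)&=\sign(S_\xi(x,y))\,\Ind\{|S_\xi(x,y)|\geq\eps/2\}.
\end{align*}
For a finite family $\calF$ of such measurable functions, the \emph{signed count test} is
\[
\phi_{\s{count}}=\Ind\Big\{\max_{\xi\in\calF}T_{A_\xi}\geq1/2\Big\}.
\]
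It combines the counting of \cite{EH23,PH23} with the centering used by the sum test of \cite{PH23}. Here the centering comes from a symmetry and requires no knowledge of the marginals.

\begin{theorem}[Signed count test]\label{th:count}
Let $\calX,\calY$ be arbitrary, and let $t=\log(|\calF|/\delta)$. Suppose that $d\geq C\eps^{-2}\log t$ and $n\geq Ct^4$. Then $\phi_{\s{count}}$ has Type-I error at most $\delta/2$ under every product law. It has Type-II error at most $\delta/2$ for every $\sigma$ and every $P$ with $\max_{\xi\in\calF}\int\xi\,\mathrm{d}(P-Q)\geq2\eps$.
\end{theorem}

The number of features is thus doubly logarithmic in the number of witnesses. A finer kernel, given in Section~\ref{sec:sharp}, attains the threshold of Theorem~\ref{th:sharp}.

These tests take exponential time for $\calP_k$. Our efficient test uses only column histograms, reweighted as in \cite{DK16}. Let $w_a=(1+|\{\ell\leq k:X_{1\ell}=a\}|)/k$, and define $w'_b$ from $\s{Y}$ in the same way. From the other columns form $2m$ disjoint pairs, where now $m=\lfloor(d-k)/4\rfloor$. For each pair $(\ell,\ell')$, define $U\in\mathbb{R}^k$ by
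\[
U_a=\frac1{\sqrt{2nw_a}}\sum_{i=1}^n\big(\Ind\{X_{i\ell}=a\}-\Ind\{X_{i\ell'}=a\}\big),
\]
and define $U'$ from $\s{Y}$ and $w'$. Let $B_1$ and $B_2$ be the averages of $UU'^T$ over the first $m$ and the last $m$ pairs. Set $\phi_{\s{hist}}=\Ind\{\langle B_1,B_2\rangle\geq\eps^2/2\}$.

\begin{theorem}[Histogram test]\label{th:hist}
For the class $\calP_k$ and every $n\geq1$, if $d\geq Ck/\eps^2$, then $\s{R}(\phi_{\s{hist}})\leq1/10$. The test uses $O(nd+dk^2)$ arithmetic operations.
\end{theorem}

\section{Proofs of Lower Bounds}

We treat the discrete and smooth cases together. Let $\psi_1,\dots,\psi_r$ be bounded, orthonormal, mean-zero functions on a probability space $(\calX,\nu)$. Let $\eta\in(0,1/2]$ be such that
\begin{equation}\label{eq:family}
\calL_\xi(x,y)=1+\frac\eta r\sum_{a,b=1}^r\xi_{ab}\psi_a(x)\psi_b(y)
\end{equation}
is nonnegative for all $\xi\in\{\pm1\}^{r\times r}$. Let $P_\xi$ have density $\calL_\xi$ with respect to $\nu\times\nu$. Both of its marginals are $\nu$. Example~\ref{ex:sign} is the case $\psi_a(a',\omega)=\sqrt r\,\omega\Ind\{a'=a\}$.

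Let $\pr_0$ be the law of the databases under $\nu\times\nu$, and let $\s{L}_{\xi,\sigma}=\mathrm{d}\pr_{P_\xi,\sigma}/\mathrm{d}\pr_0$. Given a prior on $(\xi,\sigma)$, let $\s{L}$ be the average of $\s{L}_{\xi,\sigma}$, and put $\calE=\E_0\s{L}^2$. Every test of $\pr_0$ against all the laws $\pr_{P_\xi,\sigma}$ has risk at least
\begin{equation}\label{eq:risk}
\E_0\min(\s{L},1)\geq\max\Big\{1-\tfrac12\sqrt{\calE-1},\ \frac1{2\calE}\Big\}.
\end{equation}
The first bound is Cauchy--Schwarz. The second follows from $(\E_0\sqrt{\s{L}})^2\leq2\E_0\min(\s{L},1)$ and H\"older's inequality $1\leq(\E_0\sqrt{\s{L}})^2\calE$.

\subsection{A formula for the second moment}

For two sign matrices $\xi,\xi'$, write
\[
M=\frac{\eta^2}{r^2}\xi\xi'^T,\qquad V=\frac{\langle\xi,\xi'\rangle}{r^2},\qquad s=d\eta^2,\qquad\alpha=\frac sr,\qquad W=(1+\eta^2)^d.
\]
The cycle decomposition used in \cite{BH05,WXY23,PH23} extends to two different kernels:
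\begin{equation}\label{eq:cycle}
\E_0[\s{L}_{\xi,\sigma}\s{L}_{\xi',\sigma'}]=\prod_{j\geq1}(1+\tr M^j)^{dN_j(\pi)},\qquad\pi=\sigma'^{-1}\sigma.
\end{equation}
To see this, consider one column, as the columns are independent. Integrating out the entries of $\s{Y}$ leaves $\prod_i[1+\sum_{a,a'}M_{aa'}\psi_a(X_{i\ell})\psi_{a'}(X_{\pi_i\ell})]$. By orthonormality of $1,\psi_1,\dots,\psi_r$, the factors along a $j$-cycle integrate to $1+\tr M^j$.

We have $\tr M=\eta^2V$. The nuclear norm of $M$ is at most $\eta^2\|\xi\|_F\|\xi'\|_F/r^2=\eta^2$, and hence
\begin{equation}\label{eq:trace}
|\tr M^j|\leq\eta^2\|M\|_\op^{j-1}\leq\eta^{2j}.
\end{equation}
If $\xi,\xi'$ are independent and uniform, then $V$ is an average of $r^2$ independent signs. It satisfies the standard bounds
\begin{equation}\label{eq:subg}
\E e^{trV}\leq e^{t^2/2},\qquad\E e^{\lambda r^2V^2}\leq(1-2\lambda)^{-1/2},\qquad\E|rV|^j\leq j^{j/2},
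\end{equation}
for $t\in\mathbb{R}$, $\lambda\in[0,1/2)$ and $j\geq1$.

\subsection{Auxiliary lemmata}

Let $e_n(z)=\sum_{i=0}^nz^i/i!$. The next lemma uses the generating function method of \cite{BH05,JWX25}, but retains the dependence on $n$.

\begin{lemma}\label{lem:index}
If $b_j\geq1$ for all $j$ and $\pi$ is uniform on $\Sn$, then
\[
\E\prod_jb_j^{N_j(\pi)}\leq e_n(b_1-1)\exp\Big(\sum_{j\geq2}\frac{b_j-1}j\Big).
\]
\end{lemma}

\begin{proof}
By the cycle index formula, the expectation is the coefficient of $z^n$ in the formal series
\[
\exp\Big(\sum_{j\geq1}\frac{b_jz^j}j\Big)=\frac1{1-z}\,e^{(b_1-1)z}\exp\Big(\sum_{j\geq2}\frac{(b_j-1)z^j}j\Big).
\]
This is the sum of the coefficients of degree at most $n$ in the product of the last two factors. Both factors have nonnegative coefficients, and the bound follows.
\end{proof}

To control the longer cycles, we restrict the prior to $\calG=\{\xi:\|\xi\|_\op\leq C_0\sqrt r\}$. For a suitable absolute $C_0$, a uniform $\xi$ lies in $\calG$ with probability at least $1-e^{-r}/10$ \cite[Theorem 4.4.5]{Ver18}. For $\xi,\xi'\in\calG$, \eqref{eq:trace} gives
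\begin{equation}\label{eq:theta}
d\,|\tr M^j|\leq s\theta^{j-1},\qquad\theta=\eta^2\min(1,C_0^2/r)\leq1/4.
\end{equation}

\begin{lemma}\label{lem:moment}
Let $\xi$ be uniform on $\calG$, and let $\sigma$ be uniform on $\Sn$ and independent of $\xi$.
\begin{enumerate}
\item There is an absolute $c_0>0$ such that $\alpha^2\leq c_0\log(en)/n$ implies $\calE<5$.
\item If $r\to\infty$, $\alpha\to0$ and $W/r^2\to0$, then $\calE\to1$, uniformly in $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:index} to \eqref{eq:cycle}, with $b_1=(1+\eta^2|V|)^d$ and $b_j=\exp(s\theta^{j-1})$ for $j\geq2$. By convexity, $b_j-1\leq\theta^{j-2}(e^{s\theta}-1)$ for $j\geq2$. Also $s\theta\leq C_0^2\alpha$. Removing the conditioning on $\calG$, we obtain
\[
\calE\leq\Lambda\,\E e_n(b_1-1),\qquad\Lambda=(1-e^{-r}/10)^{-2}\exp\big(e^{C_0^2\alpha}-1\big),
\]
where $\xi,\xi'$ are now independent and uniform on all sign matrices.

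For the first claim, note that $\log(ex)/x$ decreases on $[1,\infty)$. Thus $\alpha^2\leq c_0\log(ei)/i$ for $1\leq i\leq n$, and \eqref{eq:subg} gives
\[
\E(b_1-1)^i\leq\E e^{is|V|}-1\leq2e^{i^2\alpha^2/2}-1\leq2(ei)^{c_0i/2}-1.
\]
By dominated convergence, $1+\sum_{i\geq1}(2(ei)^{c_0i/2}-1)/i!$ tends to $e$ as $c_0\to0$. For small $c_0$ we therefore have $\E e_n(b_1-1)\leq3$. We also have $\Lambda\leq3/2$, because $\alpha^2\leq c_0$.

For the second claim, the binomial expansion and $|V|\leq1$ give
\[
b_1-1\leq s|V|+WV^2\leq\frac\alpha2+\Big(\frac\alpha2+\frac W{r^2}\Big)r^2V^2.
\]
By \eqref{eq:subg}, $1\leq\calE\leq\Lambda e^{\alpha/2}(1-\alpha-2W/r^2)^{-1/2}\to1$.
\end{proof}

\begin{lemma}\label{lem:lower}
If the minimax risk of testing $\pr_0$ against all the laws $\pr_{P_\xi,\sigma}$ is at most $\delta$, then $d\eta^2\gtrsim\Psi(n,2r,u)$.
\end{lemma}

\begin{proof}
By \eqref{eq:risk}, every prior satisfies $\calE\geq1/(2\delta)\geq\max(5,e^{u/2})$. We use three priors.

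First, take $\sigma=\s{Id}$ and $\xi$ uniform. Then
\[
\calE\leq\E e^{nsV}\leq\exp\min\{ns,\ n^2s^2/(2r^2)\}.
\]
Hence $s\geq u/(2n)$ and $s\geq r\sqrt u/n$.

Second, fix $\xi$ and take $\sigma$ uniform. By \eqref{eq:trace}, Lemma~\ref{lem:index} applies with $b_j=\exp(s\eta^{2(j-1)})$. Since $b_j-1\leq\eta^{2(j-1)}(e^s-1)$, it gives $\log\calE\leq2(e^s-1)$. Hence
\begin{equation}\label{eq:known}
s\geq\log(1+u/4).
\end{equation}

Third, take the prior of Lemma~\ref{lem:moment}. Its first claim gives $s\geq r\sqrt{c_0\log(en)/n}$. Its second claim gives $s>\log r$ once $r$ exceeds an absolute constant, since $s\leq\log r$ implies $W\leq r$. Together with \eqref{eq:known}, this yields $s\gtrsim\log(2ru)$ for every $r\geq1$. Adding these bounds proves the lemma.
\end{proof}

\subsection{Proofs of the lower bounds in Theorems~\ref{th:main}--\ref{th:smooth}}

For Theorem~\ref{th:main}, apply Lemma~\ref{lem:lower} to Example~\ref{ex:sign} with $\eta=2\eps$. For the first part of Theorem~\ref{th:sharp}, use the same family. The assumption $d_0-d\to\infty$ gives $W=o(k^2)$ and $s=O(\log k)$. Lemma~\ref{lem:moment} and \eqref{eq:risk} then give $\s{R}^\star\to1$.

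For Theorem~\ref{th:smooth}, fix a smooth function $\psi$ with compact support in $(0,1)^p$, $\int\psi=0$ and $\int\psi^2=1$. Let $\nu$ be uniform and $r=J^p$. For $a\in\{0,\dots,J-1\}^p$, put $\psi_a(x)=\sqrt r\,\psi(Jx-a)$. These functions have disjoint supports, so
\[
\Delta(P_\xi)=\tfrac\eta2\|\psi\|_1^2,\qquad\|\calL_\xi-1\|_\infty\leq\eta\|\psi\|_\infty^2,\qquad\|\calL_\xi\|_{C^\beta}\leq1+C\eta J^\beta.
\]
Take $\eta=2\eps/\|\psi\|_1^2$ and $J=\lfloor c\eps^{-1/\beta}\rfloor$, with constants depending on $(p,\beta,L)$. If $c$ and $\eps_0$ are small, every $P_\xi$ is an alternative in $\calP_{p,\beta,L}$. Lemma~\ref{lem:lower} applies with $r\asymp\eps^{-p/\beta}$. \qed

\subsection{Proof of Theorem~\ref{th:hard}}

Put $r=k/2$, $j=q-1$ and $R=\lceil r^{\gamma/(2q)}\rceil$. We start from a planted clique instance with $m=qr$ parts of size $N=rR$, to which Conjecture~\ref{conj} applies. We map its null to $\pr_0$, and its alternative to a mixture of laws $\pr_{P_\xi,\sigma}$ from Example~\ref{ex:sign}, each up to $o(1)$ in total variation. Real arithmetic and sampling are performed to polynomially many bits, with negligible error.

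\paragraph{Step 1: a Gaussian array.} Divide the parts into $q$ classes of $r$ parts. Index the parts of each class by $\Z_r$, and the vertices of each part by $\Z_r\times[R]$. Keep the edge indicators of the $q$-sets with one vertex in each class.

We transform each indicator independently, as in \cite{MW15,BBH18}. Let $\varphi$ be the standard normal density and $\mu=1/\log r$. Replace a one by a sample from $\calN(\mu,1)$. Replace a zero by a sample from the density proportional to $(2\varphi(z)-\varphi(z-\mu))_+$, obtained by rejection sampling. The expression in parentheses is nonnegative for $z\leq(\log2)/\mu$. A fair bit is therefore mapped to within $e^{-\Omega(\log^2r)}$ of $\calN(0,1)$. There are polynomially many entries, so the total error is $o(1)$, and we ignore it from now on.

Sum over the $q$ coordinates in $[R]$ and divide by $R^{q/2}$. Under the null, the result is a standard Gaussian array indexed by $(\Z_r^2)^q$. Under the alternative, given the clique, it is such an array plus
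\[
\mu R^{-q/2}\,F_1\otimes\dots\otimes F_q,\qquad F_i(z,v)=\Ind\{f_i(z)=v\}.
\]
Here $f_i(z)\in\Z_r$ is the first coordinate of the chosen vertex in part $z$ of class $i$.

\paragraph{Step 2: from functions to a permutation.} The hidden maps $f_i$ need not be bijections, whereas the databases require one. We resolve this with a Feistel-type network, the device used in cryptography to build permutations from functions \cite{LR88}. Identify $[n]$ with $\Z_r^j$, and define $y=\sigma(x)$ by
\[
y_1=x_1+f_1(x_j),\qquad y_i=x_i+f_i(y_{i-1})\quad(2\leq i\leq j).
\]
Since $j\geq2$, we can recover $x_2,\dots,x_j$ and then $x_1$ from $y$. Thus $\sigma$ is a permutation. Moreover,
\[
\Ind\{\sigma(x)=y\}=F_1(x_j,y_1-x_1)\prod_{i=2}^jF_i(y_{i-1},y_i-x_i).
\]
The map from $(x,y)$ to the $2j$ arguments on the right is a bijection of $\Z_r^{2j}$, and it does not depend on the $f_i$. A known rearrangement of entries therefore turns $F_1\otimes\dots\otimes F_j$ into the permutation matrix of $\sigma$.

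Perform this rearrangement. Then apply an orthogonal transformation $H/\sqrt r$ to the last index, where $H$ is the symmetric Sylvester--Hadamard matrix. Both operations preserve standard Gaussian noise. (Rotations of this kind are used in \cite{BB20}.) We obtain an array $G$ with identity covariance. Its mean is zero under the null, and under the alternative it is
\[
\E G(x,y,a,b)=\lambda\,\Ind\{\sigma(x)=y\}\,\xi_{ab},\qquad\lambda=\frac{\mu}{\sqrt{rR^q}},\qquad\xi_{ab}=H_{f_q(a),b}.
\]

\paragraph{Step 3: the databases.} Draw all entries $X_{x\ell}=(a_{x\ell},\omega_{x\ell})$, and symbols $b_{y\ell}\in\Z_r$, independently and uniformly. Define a linear map $\Phi$ by
\[
(\Phi G)_{y\ell}=\sum_x\omega_{x\ell}\,G(x,y,a_{x\ell},b_{y\ell}).
\]
For fixed $\ell$, the $n$ corresponding rows of $\Phi$ have disjoint supports and squared norm $n$. Thus $\Phi^T\Phi$ is a sum of $d$ independent positive semidefinite matrices of norm $n$. Averaging over the signs and symbols gives $\E\Phi^T\Phi=(d/r^2)I$.

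The matrix Chernoff bound \cite[Theorem 1.1]{Tro12} states that such a sum has norm more than twice that of its mean with probability at most $n^2r^2(e/4)^{d/(nr^2)}$. This is $o(1)$, since $d\geq nk^3$. On that event we output anything. Otherwise put $\tau=r/\sqrt{2d}$, draw an independent standard Gaussian vector $G'$, and set
\[
Z=\tau\Phi G+(I-\tau^2\Phi\Phi^T)^{1/2}G',\qquad Y_{y\ell}=(b_{y\ell},\sign Z_{y\ell}).
\]
Given the clique, the signs and the symbols, the $Z_{y\ell}$ are independent Gaussians of unit variance. Under the null they are centered, and the output has law $\pr_0$ up to $o(1)$. Under the alternative, for $y=\sigma(x)$, the mean of $Z_{y\ell}$ is $\tau\lambda\,\omega_{x\ell}\,\xi_{a_{x\ell}b_{y\ell}}$. Up to $o(1)$, the output then has law $\pr_{P_\xi,\sigma}$ with $\eta=\pr[|\calN(0,1)|\leq\tau\lambda]\asymp\tau\lambda$.

Finally, $d\eta^2\asymp r\mu^2R^{-q}=k^{1-\gamma/2-o(1)}$. Hence $\Delta(P_\xi)=\eta/2\geq\eps$ for large $k$. Composing a polynomial-time test $\phi$ with this reduction gives a planted clique test with total error at most $\s{R}(\phi)+o(1)$. \qed

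\subsection{Proof of Theorem~\ref{th:ld}}

Use Example~\ref{ex:sign} with $\eta=2\eps$, and the prior of Lemma~\ref{lem:moment}. Write $\s{L}=\sum_j\s{L}^{(j)}$, where $\s{L}^{(j)}$ collects the terms of order $j$ in $\eta$. Each such term depends on $2j$ entries and has mean zero in each of them. Thus $\s{L}^{(j)}$ is orthogonal to every statistic of degree less than $2j$. By Cauchy--Schwarz, it suffices to prove that $\sum_{j=1}^D\E_0(\s{L}^{(j)})^2\to0$.

Replacing $\eta$ by $\sqrt z\,\eta$ in \eqref{eq:cycle} gives the polynomial identity
\[
\sum_jz^j\,\E_0(\s{L}^{(j)})^2=\E_{\xi,\xi'}\E_\pi\prod_i(1+z^i\tr M^i)^{dN_i(\pi)}.
\]
Let $\rho=\max\{s|V|,\sqrt{s\theta},\theta\}$. By \eqref{eq:theta}, $d|\tr M^i|\leq\rho^i$ for every $i\geq1$. The inner expectation is therefore dominated, coefficient by coefficient, by $\E_\pi\prod_i\exp((z\rho)^iN_i(\pi))$. Lemma~\ref{lem:index} bounds the latter by $e^2$ at $z=1/(2\rho)$, so its $j$th coefficient is at most $e^2(2\rho)^j$.

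Conditioning on $\xi,\xi'\in\calG$ increases nonnegative expectations by a factor of at most two. By \eqref{eq:subg}, for $1\leq j\leq D$,
\[
\E_0(\s{L}^{(j)})^2\leq\big[C(\alpha\sqrt D+\sqrt\alpha+1/r)\big]^j.
\]
The quantity in brackets tends to zero, and summing over $j$ completes the proof. \qed

\section{Proofs of Upper Bounds}

Call a kernel $A$ on pairs of rows \emph{centered} if $\E A(x,Y_1)=\E A(X_1,y)=0$ for all $x,y$. Its norms are taken with respect to $P_X^{\otimes d}$ and $P_Y^{\otimes d}$, and $\E_PA$ denotes its mean on a matched pair of rows. The next lemma shows that this mean can be estimated, with exponential confidence, without knowing the matching.

\begin{lemma}\label{lem:est}
There is an absolute constant $C_1$ with the following property. If $A$ is bounded and centered and $t\geq1$, then with $\pr_{P,\sigma}$-probability at least $1-e^{-t}$,
\[
|T_A-\E_PA|\leq C_1\big(\|A\|_2\sqrt t+\|A\|_\op\,t+\|A\|_\infty t^2/\sqrt n\big).
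\]
\end{lemma}

\begin{proof}
We may take $\sigma=\s{Id}$. Put $Z_i=(X_i,Y_i)$ and $h((x,y),(x',y'))=A(x,y')+A(x',y)$. Then
\begin{equation}\label{eq:decomp}
T_A=\frac1n\sum_iA(Z_i)+\frac1n\sum_{i<j}h(Z_i,Z_j).
\end{equation}
The kernel $h$ is bounded and symmetric, and $\E h(z,Z_1)=0$ for all $z$. For such kernels and i.i.d.\ $Z_i$, the inequality of Gin\'e, Lata{\l}a and Zinn \cite{GLZ00} (see also \cite{HR03}) gives, with probability at least $1-Ce^{-t}$,
\[
\Big|\sum_{i<j}h(Z_i,Z_j)\Big|\leq C\big(n\|h\|_2\sqrt t+n\|h\|_\op\,t+\|h\|_\infty(\sqrt n\,t^{3/2}+t^2)\big).
\]
Each of these norms of $h$ is at most twice the corresponding norm of $A$. For the operator norm, this follows from
\[
\E[A(X_1,Y_2)f(Z_1)g(Z_2)]=\E\big[A(X_1,Y_2)\,\E[f(Z_1)|X_1]\,\E[g(Z_2)|Y_2]\big].
\]
By Hoeffding's inequality, the first term of \eqref{eq:decomp} is within $\|A\|_\infty\sqrt{2t/n}$ of $\E_PA$ with probability at least $1-2e^{-t}$. Replacing $t$ by $t+\log(C+2)$ finishes the proof.
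\end{proof}

\subsection{Proof of Theorem~\ref{th:count}}

Exchange coordinates $2\ell-1$ and $2\ell$, for all $\ell\leq m$, in just one of the two rows. This preserves the law of that row, and changes the signs of $S_\xi$ and $A_\xi$. Hence both kernels are centered, whatever the marginals are.

The variable $S_\xi$ is an average of $m$ independent terms in $[-1,1]$. Their mean is zero on independent rows, and is $\frac12\int\xi\,\mathrm{d}(P-Q)$ on matched rows. Let $\vartheta=2e^{-m\eps^2/8}$. Hoeffding's inequality gives
\[
\|A_\xi\|_\op\leq\|A_\xi\|_2\leq\sqrt\vartheta\qquad\text{for every }\xi.
\]
It also gives $\E_PA_\xi\geq1-\vartheta$ whenever $\int\xi\,\mathrm{d}(P-Q)\geq2\eps$.

Apply Lemma~\ref{lem:est} with $2t$ in place of $t$. For each $\xi$, except with probability $e^{-2t}\leq\delta/(2|\calF|)$,
\[
|T_{A_\xi}-\E_PA_\xi|\leq4C_1\big(t\sqrt\vartheta+t^2/\sqrt n\big).
\]
Under the assumptions on $d$ and $n$, both this bound and $\vartheta$ are at most $1/4$. Under a product law, all the means are zero, and a union bound controls the Type-I error. Under an alternative, one mean is at least $3/4$, which controls the Type-II error. \qed

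\begin{rmk}
If $P$ is known, take $\xi=\sign(P-Q)$ and threshold $T_{S_\xi}$. Its mean is $0$ under the null and $\Delta(P)$ under the alternative. By \eqref{eq:decomp}, its variance is at most $3/m$. Together with \eqref{eq:known}, this justifies the known-law rate $d\asymp\eps^{-2}$ in the introduction.
\end{rmk}

\subsection{Proof of the upper bound in Theorem~\ref{th:main}}

Let $\calF=\{\pm1\}^{k\times k}$, so that $\max_{\xi\in\calF}\int\xi\,\mathrm{d}(P-Q)=2\Delta(P)$ and $t=k^2\log2+u$. If $n\geq Ct^4$, Theorem~\ref{th:count} gives $d^\star\lesssim\eps^{-2}\log(ku)$.

Otherwise $\log(en)\lesssim\log(ku)$, and we search over matchings. We use the independence tester of \cite{DGKPP21}. For $v\geq1$, it distinguishes product laws on $[k]^2$ from laws at total variation distance at least $\eps'$ from every product law. Each error probability is at most $e^{-v}$, and the number of i.i.d.\ pairs it uses is
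\[
O\Big(\frac{kv^{1/3}}{\eps'^{4/3}}+\frac{k\sqrt v+v}{\eps'^2}\Big)=O\Big(\frac{k\sqrt v+v}{\eps'^2}\Big).
\]
Taking marginals contracts total variation. By the triangle inequality, a law with $\Delta(P)\geq\eps$ is thus at distance at least $\eps'=\eps/3$ from every product law.

Take $v=\log(2\,n!/\delta)\leq n\log(en)+u$. For each $\pi\in\Sn$, run the tester on the $nd$ pairs $(X_{i\ell},Y_{\pi_i\ell})$, and reject if any run rejects. Under the null, every run receives i.i.d.\ pairs from a product law, so the Type-I error is at most $\delta/2$. Under the alternative, the run with $\pi=\sigma$ rejects with probability at least $1-\delta/2$. Consequently,
\[
d^\star\lesssim\frac1{\eps^2}\Big(\frac{k\sqrt{n\log(en)+u}}n+\frac un+\log(en)\Big)\lesssim\frac{\Psi(n,k,u)}{\eps^2},
\]
as claimed. \qed

\subsection{Proof of the upper bound in Theorem~\ref{th:sharp}}\label{sec:sharp}

Let $\eta=2\eps\leq1/2$, and let $C_2$ be a large absolute constant. Let $m$ be the least integer for which $W:=(1+\eta^2)^m\geq C_2k^2$. Then $m+1\leq d_0+C_\eps$ for a suitable $C_\eps$, and $3^m$ is polynomial in $k$ for fixed $\eps$. We use the first $m$ columns to test, and column $m+1$ to estimate the marginals.

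For $\xi\in\{\pm1\}^{k\times k}$ and probability vectors $\nu,\nu'$, define the matrix
\[
\kappa=(I-\Ind\nu^T)\,\xi\,(I-\nu'\Ind^T),
\]
where $\Ind$ is the all-ones vector. Its entries are at most $4$ in absolute value. For $x,y\in[k]^m$, let
\[
G(x,y)=\prod_{\ell=1}^m\big(1+\eta\kappa(x_\ell,y_\ell)\big),\qquad A(x,y)=G(x,y)-\frac1{m!}\sum_{\pi\in\mathbb{S}_m}G(x,y\circ\pi).
\]
The coordinates of each row are exchangeable, and $G(x,y\circ\pi)=G(x\circ\pi^{-1},y)$. Therefore $A$ is exactly centered, even when $\nu,\nu'$ are not the true marginals. Also $\|A\|_\infty\leq2\cdot3^m$.

\paragraph{Norms.} First suppose that $(\nu,\nu')=(P_X,P_Y)$. Then $\kappa$ is the orthogonal projection of $\xi$, in $L^2(Q)$, onto the functions with mean zero in each variable. Hence $\|\kappa\|_\op\leq\|\kappa\|_2\leq1$. The operator with kernel $1+\eta\kappa$ fixes constants, and maps mean-zero functions to mean-zero functions with norm at most $\eta$. Taking tensor powers gives $\|G\|_\op\leq1$ and $\|G\|_2^2\leq W$. Permuting coordinates changes neither norm, so for every $\xi$,
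\begin{equation}\label{eq:norms}
\|A\|_2\leq2\sqrt W,\qquad\|A\|_\op\leq2.
\end{equation}

\paragraph{Mean under the alternative.} Still using the true marginals, take $\xi=\sign(P-Q)$. Then $\E_P\kappa=2\Delta(P)\geq\eta$, so $\E_PG\geq W$.

On a matched pair of rows $(x,y)$, the mean of $G(x,y\circ\pi)$ factors over the cycles of $\pi$. Expand the product along a cycle of length $j$. Any nonempty proper subset of the factors $\kappa$ contains some $x_\ell$ whose partner $y_\ell$ is absent. Its product therefore has mean zero. Viewing $P$ and $Q$ as matrices, the cycle contributes
\[
1+\eta^j\tr\big((\kappa P^T)^j\big)=1+\eta^j\tr\big((\xi(P-Q)^T)^j\big).
\]
The equality uses $(I-\nu'\Ind^T)P^T(I-\Ind\nu^T)=(P-Q)^T$. The last trace has absolute value at most $(2\Delta(P))^j\leq2^j$, so each cycle contributes a factor in $[0,2]$. The average of $2^{\sum_jN_j(\pi)}$ over $\mathbb{S}_m$ equals $m+1$. We conclude that
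\begin{equation}\label{eq:mean}
\E_PA\geq W-m-1.
\end{equation}

\paragraph{The test.} Let $\hat\nu,\hat\nu'$ be the empirical distributions of column $m+1$ in the two databases. Let $\hat A_\xi$ be the resulting kernels. We reject when $\max_\xi T_{\hat A_\xi}\geq W/2$.

Put $E=\|\hat\nu-P_X\|_1+\|\hat\nu'-P_Y\|_1$, whose expectation is at most $2\sqrt{k/n}$. Substituting the estimates changes each entry of $\kappa$ by at most $2E$. It therefore changes $A$ by at most $m3^mE$ in supremum norm. Suppose that $n\geq k^{C_\eps}$ with $C_\eps$ large. By Markov's inequality, this change is at most $1$ for all $\xi$ with probability $1-o(1)$, uniformly in $P$.

Condition on column $m+1$, assuming this event. The first $m$ columns keep their law. Each $\hat A_\xi$ is centered, and \eqref{eq:norms} and \eqref{eq:mean} deteriorate by at most $1$. Apply Lemma~\ref{lem:est} with $t=k^2$. Except with probability $2^{k^2}e^{-k^2}=o(1)$, all $\xi$ satisfy
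\[
|T_{\hat A_\xi}-\E_P\hat A_\xi|\leq C_1\big((2\sqrt W+1)k+3k^2+2\cdot3^mk^4/\sqrt n\big)\leq W/4,
\]
provided that $C_2$, and then $C_\eps$, are large enough. Under the null, all the means vanish and the test accepts. Under the alternative, one statistic is at least $3W/4-m-2$, which exceeds $W/2$ for large $k$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{th:smooth}}

In this proof, constants depend on $(p,\beta,L)$. If $f$ is the density of $P$, then $g=f-f_X\otimes f_Y$ has H\"older norm at most $C$. Partition $[0,1]^{2p}$ into cubes of side $1/J$. By Taylor's theorem, $g$ is uniformly within $CJ^{-\beta}$ of a function that is a polynomial of degree at most $\beta$ on each cube.

These polynomials form a finite-dimensional space. Hence there is a constant integer $R$ such that averaging over subcubes of side $1/(RJ)$ retains at least half of the $L^1$ norm of each of them. By scaling, $R$ does not depend on $J$.

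Quantize each entry to one of $k=(RJ)^p$ cells, and let $\bar P$ be the resulting law. The mass that $\bar P-\bar P_X\times\bar P_Y$ assigns to a subcube is the integral of $g$ over it. Thus
\[
2\Delta(\bar P)\geq\tfrac12\|g\|_1-CJ^{-\beta}=\Delta(P)-CJ^{-\beta}.
\]
For $J=\lceil C'\eps^{-1/\beta}\rceil$ with $C'$ large, every alternative has $\Delta(\bar P)\geq\eps/4$. Product laws remain product laws. The claim follows from Theorem~\ref{th:main}, since $k\asymp\eps^{-p/\beta}$. \qed

\subsection{Proof of Theorem~\ref{th:hist}}

If $N\sim\s{Binomial}(k,z)$ with $z>0$, then $\E(N+1)^{-2}\leq2\E[(N+1)(N+2)]^{-1}\leq2/(kz)^2$. By Markov's inequality, with probability at least $0.98$,
\begin{equation}\label{eq:flat}
\sum_a\frac{P_X(a)^2}{w_a^2}\leq200k,\qquad\sum_b\frac{P_Y(b)^2}{w_b'^2}\leq200k.
\end{equation}
Condition on weights satisfying \eqref{eq:flat}. The histograms do not depend on the order of the rows, so we may take $\sigma=\s{Id}$. Then $U=n^{-1/2}\sum_iv_i$ and $U'=n^{-1/2}\sum_iv_i'$, where the $(v_i,v_i')$ are i.i.d.\ copies of a mean-zero pair $(v,v')$. The matrix $\mu=\E UU'^T$ has entries $(P-Q)(a,b)/\sqrt{w_aw_b'}$. It vanishes under the null. Since $\sum_aw_a=\sum_bw_b'=2$, Cauchy--Schwarz gives $\|\mu\|_F\geq\Delta(P)$.

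Let $\Sigma,\Sigma'$ be the covariance matrices of $v,v'$. The covariance matrix $\Gamma$ of $UU'^T$ has entries
\[
\Gamma_{ab,a'b'}=\frac1n\,\s{cov}(v_av_b',v_{a'}v_{b'}')+\Big(1-\frac1n\Big)\big(\Sigma_{aa'}\Sigma'_{bb'}+\mu_{ab'}\mu_{a'b}\big).
\]
We have $\Sigma\preceq\s{diag}(P_X(a)/w_a)$, and similarly for $\Sigma'$. Thus $\|\Sigma\|_F\|\Sigma'\|_F\leq200k$.

Next, $vv'^T$ is half the sum of four matrices, each with a single nonzero entry $\pm(w_aw'_b)^{-1/2}$. The position of this entry has law $P$ in two of them and $Q$ in the other two. By Cauchy--Schwarz,
\[
\s{cov}(vv'^T)\preceq\s{diag}\Big(\frac{2(P+Q)(a,b)}{w_aw_b'}\Big).
\]
Write $P+Q=2Q+(P-Q)$, and use \eqref{eq:flat} and $w_a,w_b'\geq1/k$. The right side then has Frobenius norm at most $800k+2k\|\mu\|_F$. Altogether, $\|\Gamma\|_F\leq Ck(1+\|\mu\|_F^2)$.

The statistic $\langle B_1,B_2\rangle$ has mean $\|\mu\|_F^2$ and variance
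\[
\frac{\|\Gamma\|_F^2}{m^2}+\frac{2\langle\mu,\Gamma\mu\rangle}m.
\]
Put $\zeta=\max(\|\mu\|_F^2,\eps^2)$. Then $\|\Gamma\|_F/m\leq2Ck\zeta/(m\eps^2)$. The variance is therefore at most $\zeta^2/200$ once $m\eps^2/k$ exceeds a large constant. Under either hypothesis, an error requires a deviation of at least $\zeta/2$ from the mean. By Chebyshev's inequality this has probability at most $0.02$. Including the failure of \eqref{eq:flat}, the risk is at most $0.08$. The histograms take $O(nd+dk)$ operations, and the outer products take $O(dk^2)$. \qed

\section{Conclusions and Outlook}

We determined the number of features needed to test the dependency of unlabeled databases without knowing their law, for finite alphabets and for smooth densities. With enough users, an unknown law on an alphabet of size $k$ costs a factor of order $\log k$. Under Conjecture~\ref{conj}, the corresponding worst-case factor for efficient tests is $k^{1-o(1)}$. Several questions remain open.
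\begin{enumerate}
\item Theorem~\ref{th:sharp} assumes that $n$ is a large power of $k$. What is the sharp constant for smaller $n$, in particular near $n=k^2/\log k$?
\item For constant $\eps$, our evidence of hardness is Theorem~\ref{th:ld} alone. Is there a reduction in this regime, or a reduction from planted clique in ordinary graphs?
\item All features here share one unknown law. What are the limits when each feature has its own law, or when the features of a user are dependent?
\end{enumerate}

\end{document}
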